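\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dadv}{\Delta_{\mathrm{adv}}}
\newcommand{\DW}{\Delta_{\mathrm{W}}}
\newcommand{\DL}{\Delta_{\mathrm{Lip}}}

\title{Limits of the Minimax Approach to Adversarial Learning:\\ The Shape of the Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu, Zhang and Tao bounded the adversarial risk on a bounded instance space by passing to a Wasserstein minimax problem. Their bounds use covering numbers and grow with the dimension $d$, and they speculated that Rademacher complexity could be used instead. We show that this fails in their first example, the linear SVM on a Euclidean ball, for an adversary whose norm is arbitrarily close to the Euclidean one. For $n$ samples and a small radius $\epsilon$, the worst-case uniform deviation is $n^{-1/2}+\min\{\epsilon,\sqrt{\epsilon d/n}\}$ for the minimax risk and $n^{-1/2}+\epsilon\min\{1,\sqrt{d/n}\}$ for the adversarial risk, up to logarithms. The role of the dimension depends on the shape of the adversary. For every permutation-invariant norm, including all $l_p$ norms, we reduce $\sqrt d$ to a power of a logarithm, even for multi-class SVMs. For the spectral norm, a construction from Reed--Muller codes shows that nearly $\sqrt d$ samples are necessary.
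\end{abstract}

\section{Introduction}
Small perturbations of the input can change the predictions of an accurate classifier \cite{sze}. Training on perturbed inputs is a standard defense \cite{madry}, but robustness on the training set need not carry over to new data \cite{sch}. This has motivated bounds on the adversarial risk that hold uniformly over a hypothesis class.

Tu, Zhang and Tao \cite{tzt} obtained such bounds for every convex, origin-symmetric perturbation set. They view an attack as a transport map of a bounded instance space into itself, and control the worst risk in a Wasserstein ball. The resulting bound is the sum of the empirical risk, a weak Lipschitz constant measured at the sample times the radius, and complexity terms. For the linear SVM the complexity terms are of order $\sqrt{d/n}$, whereas the Rademacher complexity is at most $1/\sqrt n$. In their conclusion, the authors suggest that replacing covering numbers by Rademacher complexity might remove the dimension.

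For linear classifiers this looks plausible. On all of $\R^d$, an adversary of radius $\epsilon$ lowers every margin by the same amount $\epsilon\|w\|_*$, and dimension-free bounds follow. On a bounded instance space, however, the available perturbations vary from point to point. In this paper, we show that this variation can encode order $d$ bits. Our contributions are the following.
\begin{itemize}
\item We construct a nearly Euclidean norm for which the $\sqrt{d/n}$ bound on the minimax risk is attained. This refutes the general form of the speculation. We also find the dependence on the radius up to logarithms. It is different for the adversarial risk, its Wasserstein relaxation, and the weak Lipschitz bound.
\item For every permutation-invariant norm, we prove the rate $\log^{7/2}(ekdn)/\sqrt n$ for SVMs with $k$ classes, at every radius. Some power of $\log d$ is necessary.
\item For spectral-norm perturbations of matrix inputs, we show that no uniform bound can be smaller than $\epsilon/\mathrm{polylog}(d)$ while $n\le d^{1/2-\eta}$, for any fixed $\eta>0$.
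\end{itemize}

Section~\ref{sec2} reviews earlier work, and Section~\ref{sec3} defines the quantities we study. Section~\ref{sec4} gives the lower bounds and the matching upper bounds. Section~\ref{sec5} treats permutation-invariant and spectral-norm adversaries, and Section~\ref{sec6} states what remains open.

\section{Related Work}\label{sec2}
\subsection{Generalization in Supervised Learning}
Norm-bounded linear classes have dimension-free Rademacher complexity \cite{bm}, and multi-class versions depend only logarithmically on the number of classes \cite{lei}. General convex Lipschitz losses are also learnable at a dimension-free rate, but uniform convergence can fail for them \cite{ssss}. Feldman \cite{feld} showed that it can require $\Omega(d)$ samples, using maxima over exponentially many nearly orthogonal directions. We borrow that device. Our losses cannot be designed point by point, since they must all arise from one norm and the boundary of one ball.

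\subsection{Minimax Statistical Learning}
Lee and Raginsky \cite{lr} combined Wasserstein duality \cite{gk} with uniform covering numbers, and \cite{tzt} refined their bound. Later guarantees use concentration of the dual problem, localization, or assumptions on the distribution \cite{angao,gao,aim,lm}. For linear predictors with unrestricted support and fixed labels, the minimax problem reduces to regularization or to a one-dimensional problem \cite{ske,wlm}. These reductions are unavailable on a bounded instance space. To our knowledge, the best distribution-free bounds for the setting of Section~\ref{sec:perm} have remained of order $\sqrt{d/n}$.

\subsection{Learning with Adversaries}
The analyses of linear classifiers in \cite{cul,khim,yin,afm} use the closed form of the unconstrained attack. For Euclidean weight constraints, the factor $\sqrt d$ in the lower bounds of \cite{yin,afm} is the Euclidean radius of the $l_\infty$ ball, and it disappears when that radius is normalized. In all our lower bounds the perturbation set has Euclidean radius $O(\epsilon)$. Bounds for general attacks cover the perturbations or the weights \cite{mlk,xiao}, and for Euclidean weight constraints they grow polynomially with $d$. Robust uniform convergence is known to fail for specially constructed VC classes \cite{mhs}. It also fails for linear classifiers in strategic classification when each point has its own cost function \cite{svxy}. We use the standard SVM and a single translation-invariant cost.

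\subsection{Sketching and Codes}
Our covering argument combines subsampling by magnitude, as used to sketch $l_p$ and symmetric norms \cite{iw,bbcky}, with the telescoping sums of multilevel Monte Carlo \cite{giles}. The singular values of cycles were used in streaming lower bounds by Li and Woodruff \cite{lw}; see \cite{akr,yang} for sketching the nuclear norm. A generalization lower bound needs a fixed shattered set, which we obtain from the local decoding of Reed--Muller codes \cite{yek}. Locally decodable codes were applied in a similar spirit to the cotype of tensor products by Bri\"et, Naor and Regev \cite{bnr}.

\section{Problem Setup}\label{sec3}
Let $\X=\{x\in\R^d:\|x\|_2\le1\}$, let $\mathcal Y$ be finite, and put $\Z=\X\times\mathcal Y$. The adversary is given by a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and a radius $\epsilon>0$. We set
\[
\B=\{b:\|b\|\le\epsilon\},\qquad d_\Z((x,y),(x',y'))=\|x-x'\|+\mathbf 1_{y\ne y'}.
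\]
The sample $Z_i=(X_i,Y_i)$, $i\in[n]$, is drawn i.i.d.\ from $P$ and has empirical distribution $P_n$. We write $Pf$ for the mean of $f$ under $P$, and $\mathfrak R_n$ for the expected Rademacher complexity. Unless stated otherwise, $c$ and $C$ are positive absolute constants. For continuous $f:\Z\to\R$ and $t,\lambda\ge0$, define
\begin{align*}
g_{t,f}(x,y)&=\max\{f(x',y)-f(x,y):x'\in\X,\ \|x'-x\|\le t\},\\
\psi_{\lambda,f}(z)&=\max_{z'\in\Z}\{f(z')-f(z)-\lambda d_\Z(z,z')\}.
\end{align*}
Both functions are nonnegative, and $\psi_{\lambda,f}\ge g_{t,f}-\lambda t$.

\begin{definition}[Risks \cite{tzt}]
The adversarial risk is $R_P(f,\B)=Pf+Pg_{\epsilon,f}$. The local worst-case risk $R_{\epsilon,1}(P,f)$ is the supremum of $Qf$ over distributions $Q$ on $\Z$ within $1$-Wasserstein distance $\epsilon$ of $P$. The weak Lipschitz constant $\lambda^+_{f,P_n}$ is the least $\lambda\ge0$ for which $\psi_{\lambda,f}$ vanishes on the sample.
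\end{definition}

Attacks stay in $\X$, as they must for the transport map of \cite{tzt} to take $\Z$ into itself. We use the following duality theorem.

\begin{proposition}[Gao and Kleywegt \cite{gk}]\label{dual}
For continuous $f$ and any distribution $P$ on $\Z$,
\[
R_{\epsilon,1}(P,f)=Pf+\min_{\lambda\ge0}\{\lambda\epsilon+P\psi_{\lambda,f}\}.
\]
\end{proposition}

\begin{definition}[Generalization gaps]
For a loss class $\F$, let
\begin{align*}
\Dadv&=\E\sup_{f\in\F}\,[R_P(f,\B)-R_{P_n}(f,\B)],\\
\DW&=\E\sup_{f\in\F}\,[R_{\epsilon,1}(P,f)-R_{\epsilon,1}(P_n,f)],\\
\DL&=\E\sup_{f\in\F}\,[R_P(f,\B)-P_nf-\epsilon\lambda^+_{f,P_n}].
\end{align*}
\end{definition}

Theorem~1 of \cite{tzt} bounds $\DW$, and the example bounds there concern $\DL$. Since $R_Q(f,\B)\le R_{\epsilon,1}(Q,f)$ for every $Q$, and $R_{\epsilon,1}(P_n,f)\le P_nf+\epsilon\lambda^+_{f,P_n}$, we have
\begin{equation}\label{order}
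\DL\le\min\{\Dadv,\DW\}.
\end{equation}
The \emph{SVM class} has $\mathcal Y=\{-1,1\}$ and consists of the hinge losses
\[
f_w(x,y)=(1-y\ip wx)_+=1-y\ip wx,\qquad\|w\|_2\le1.
\]
Its Rademacher complexity is at most $n^{-1/2}$.

\section{Main Results}\label{sec4}
At a point on the boundary of $\X$, the adversary cannot move outward. We design a norm whose best direction for a given $w$ is available at a prescribed set of points and blocked at the others. We then choose that set after seeing the sample.

\subsection{Slopes at the Boundary}
\begin{lemma}\label{slope}
Let $\|w\|_2\le1$, $\|x\|_2=1$, $z=(x,-1)$ and $a=\ip wx$.
\begin{enumerate}
\item[(i)] Suppose $\|w-\mu x\|_*\le s$ for some $\mu\ge0$. Suppose also that $\|w\|_2-a\le s$, or that $a\ge1/3$ and $\|w\|_*\le2s$. Then $f_w(z')-f_w(z)\le s\,d_\Z(z,z')$ for all $z'\in\Z$.
\item[(ii)] Let $\|b\|\le1$, $\ip bx=0$ and $\chi=\|b\|_2^2\|x\|$. If $t\ge0$, $t\chi\le1$ and $t\|b\|_2\le1$, then
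\[
g_{t,f_w}(z)\ge t\ip wb-2\chi\|w\|_*t^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every $x'\in\X$ satisfies $\ip x{x'-x}\le0$. Hence
\[
\ip w{x'-x}\le\ip{w-\mu x}{x'-x}\le s\|x'-x\|,
\]
which handles $z'=(x',-1)$. For $z'=(x',1)$ the loss increases by $-\ip w{x'}-a=\delta-2a$, where $\delta=\ip w{x-x'}$. Under the first alternative, this is at most $s\le s\,d_\Z(z,z')$. Under the second, $\delta\le1+a\le4a$, so $\delta-2a\le\delta/2\le s\|x-x'\|$.

(ii) Put $u=t(1-\chi t)\in[0,t]$, $v=u^2\|b\|_2^2\in[0,1]$ and $x'=(1-v)x+ub$. Then $\|x'\|_2^2=(1-v)^2+v\le1$ and $\|x'-x\|\le u+\chi u^2\le t$. Finally,
\[
\ip w{x'-x}\ge u\ip wb-\chi u^2\|w\|_*\ge t\ip wb-2\chi t^2\|w\|_*.\qedhere
\]
\end{proof}

\subsection{A Nearly Euclidean Adversary}
\begin{lemma}\label{constr}
Let $0<\beta\le1/2$, $\kappa=\beta^2/2$ and $d\ge13q+2$. There are a norm within a factor $1+\beta^2$ of $\|\cdot\|_2$, points $z_0,\dots,z_q\in\Z$, and SVM losses $f_S$ indexed by $S\subseteq[q]$, such that for all $S$ and $0\le j\le q$:
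\begin{enumerate}
\item[(a)] $f_S(z_j)$ depends on neither $S$ nor $j$;
\item[(b)] if $j\notin S$, then $f_S(z')-f_S(z_j)\le\frac12d_\Z(z_j,z')$ for all $z'\in\Z$;
\item[(c)] $g_{t,f_S}(z_j)\ge(\frac12+\kappa\mathbf 1_{j\in S})t-4t^2$ for $0\le t\le\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the first $12q$ coordinates, choose normalized sign vectors $c_S$ with $|\ip{c_S}{c_{S'}}|\le1/2$ for $S\ne S'$. Random signs achieve this with positive probability, because each of the fewer than $4^q/2$ pairs fails with probability at most $2e^{-3q/2}$. Let $e_*,e_0,\dots,e_q$ be standard basis vectors on other coordinates. Define
\[
x_j=\frac{e_*+e_j}{\sqrt2},\qquad w_S=\frac{c_S+\beta e_*}{2},\qquad b_{S,j}=c_S+\beta\mathbf 1_{j\in S}(e_*-e_j),
\]
and put $z_j=(x_j,-1)$ and $f_S=f_{w_S}$. The unit ball of our norm is the convex hull of $(1+\beta^2)^{-1/2}\X$ and all the vectors $\pm b_{S,j}$. Since $\|b_{S,j}\|_2^2\le1+2\beta^2$, the norm is within a factor $1+\beta^2$ of $\|\cdot\|_2$. Part (a) holds because $\ip{w_S}{x_j}=\beta/(2\sqrt2)$.

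For (b), let $j\notin S$ and $v=c_S-\beta e_j$. We have $(1+\beta^2)^{-1/2}\|v\|_2=1$ and $\ip v{b_{S,i}}=1$ for every $i$. For $S'\ne S$ we have $|\ip v{b_{S',i}}|\le\frac12+\beta^2\le1$. Thus $\|v\|_*=1$. Moreover,
\[
w_S-\frac{\beta}{\sqrt2}x_j=\frac v2,\qquad \|w_S\|_2-\ip{w_S}{x_j}=\frac{\sqrt{1+\beta^2}-\beta/\sqrt2}{2}\le\frac12.
\]
So Lemma~\ref{slope}(i) applies with $s=1/2$.

For (c), we have $\ip{b_{S,j}}{x_j}=0$ and $\ip{w_S}{b_{S,j}}=\frac12+\kappa\mathbf 1_{j\in S}$. Apply Lemma~\ref{slope}(ii), in which $\chi\le2$ and $\|w_S\|_*\le1$.
\end{proof}

\subsection{Sharp Adversarial Risk Bounds}
\begin{theorem}\label{lower}
For every $\eta>0$ there are $c_\eta,\epsilon_\eta>0$ with the following property. For every $d\ge28$ there is a norm on $\R^d$ within a factor $1+\eta$ of $\|\cdot\|_2$ such that, for the SVM class, all $n\ge1$ and all $\epsilon\le\epsilon_\eta$,
\begin{align}
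\sup_P\Dadv&\ge c_\eta\big(n^{-1/2}+\epsilon\min\{1,\sqrt{d/n}\}\big),\label{l1}\\
\sup_P\DW&\ge c_\eta\big(n^{-1/2}+\min\{\epsilon,\sqrt{\epsilon d/n}\}\big),\label{l2}\\
\sup_P\DL&\ge c_\eta\big(n^{-1/2}+\epsilon\min\{1,d/n\}\big)\qquad\text{if }n\le c_\eta d/\epsilon.\label{l3}
\end{align}
\end{theorem}
\begin{proof}
Use Lemma~\ref{constr} with $\beta=\min\{\frac12,\sqrt\eta\}$ and $q=\lfloor(d-2)/13\rfloor\ge2$. Then $\operatorname{diam}(\Z)\le4$. We take $\epsilon_\eta$ small in terms of $\kappa$. It suffices to obtain each summand separately.

\emph{The term $n^{-1/2}$.} Fix $u$ with $\|u\|_2=1$. Let $P$ be uniform on $(\pm u/4,-1)$, and let $w=\pm u$. Changing the label of either point changes the loss by $1/2\le\|w\|_*$, so $\lambda^+_{f_w,P_n}\le\|w\|_*$. For $\epsilon\le1/2$, both perturbation sets lie in $\X$, so $g_{\epsilon,f_w}=\epsilon\|w\|_*$ at both points. Therefore $\DL\ge\E|\frac1n\sum_i\ip u{X_i}|\ge c/\sqrt n$. By (\ref{order}), the other two gaps satisfy the same bound.

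For the remaining terms, let $P$ put mass $p/q$ on each of $z_1,\dots,z_q$ and mass $1-p$ on $z_0$. By (a), $Pf_S=P_nf_S$ for every $S$. Write $\nu_j=(P-P_n)(\{z_j\})$. A centered binomial variable $\xi$ of variance $v$ has $\E\xi^4\le v+3v^2$, so H\"older's inequality gives $\E|\xi|\ge v/\sqrt{1+3v}$. As $p/q\le1/2$, it follows that
\begin{equation}\label{mad}
\omega:=\E\sum_{j=1}^q(\nu_j)_+=\frac12\E\sum_{j=1}^q|\nu_j|\ge c\min\{p,\sqrt{pq/n}\}.
\end{equation}

\emph{Proof of (\ref{l1}).} Take $p=1$, $S=\{j\in[q]:\nu_j>0\}$ and $g=g_{\epsilon,f_S}$. For $\epsilon\le\kappa/8$, parts (b) and (c) give $g(z_j)\ge(1+\kappa)\epsilon/2$ on $S$ and $g(z_j)\le\epsilon/2$ off $S$. Hence
\[
(P-P_n)g=\sum_{j=1}^q\nu_j\Big(g(z_j)-\frac\epsilon2\Big)\ge\frac{\kappa\epsilon}2\sum_{j\in S}\nu_j.
\]
Thus $\Dadv\ge\kappa\epsilon\omega/2$, and (\ref{mad}) applies.

\emph{Proof of (\ref{l2}).} Take $p=\kappa\epsilon/4$, define $S$ in the same way, and abbreviate $\psi_\lambda=\psi_{\lambda,f_S}$. Let $\lambda$ minimize $\lambda\epsilon+P\psi_\lambda$. We show that $\psi_\lambda$ is large on $S$ and small off $S$.

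By (b), $\psi_{1/2}(z_j)=0$ off $S$, and $\psi_{1/2}\le2$ everywhere. Comparing $\lambda$ with $1/2$ gives
\begin{equation}\label{cmp}
\lambda\epsilon+P\psi_\lambda\le\epsilon/2+2p=(1+\kappa)\epsilon/2.
\end{equation}
In particular $\lambda\le(1+\kappa)/2$. Part (c) with $t=\kappa/16$ now gives $\psi_\lambda(z_j)\ge\kappa^2/64$ for $j\in S$.

Next, put $\delta=(\frac12-\lambda)_+$. Part (c) with $t=\delta/8$ gives $\psi_\lambda(z_0)\ge\delta^2/16$. On the other hand, (\ref{cmp}) and $P(\{z_0\})\ge1/2$ give $\psi_\lambda(z_0)\le2\epsilon$. So $\delta\le6\sqrt\epsilon$, and (b) gives $\psi_\lambda(z_j)\le\delta\operatorname{diam}(\Z)\le24\sqrt\epsilon$ for all $j\notin S$.

The negative parts of $\nu_0,\dots,\nu_q$ sum to at most $\sum_{j=1}^q|\nu_j|$, because $\nu_0=-\sum_{j=1}^q\nu_j$. By Proposition~\ref{dual},
\[
R_{\epsilon,1}(P,f_S)-R_{\epsilon,1}(P_n,f_S)\ge(P-P_n)\psi_\lambda\ge\frac{\kappa^2}{64}\sum_{j\in S}\nu_j-24\sqrt\epsilon\sum_{j=1}^q|\nu_j|.
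\]
Taking expectations gives $\DW\ge(\kappa^2/64-48\sqrt\epsilon)\omega\ge\kappa^2\omega/128$ for small $\epsilon$. Now use (\ref{mad}).

\emph{Proof of (\ref{l3}).} Take $p=\min\{1,q/n\}$, and let $S$ consist of the $j\in[q]$ for which $z_j$ is absent from the sample. By (b), $\lambda^+_{f_S,P_n}\le1/2$. The expected $P$-mass of $\{z_j:j\in S\}$ is $p(1-p/q)^n\ge p/4$. By (c),
\[
\DL\ge\kappa\epsilon p/4-4\epsilon^2.
\]
This is at least $\kappa\epsilon p/8$ when $p\ge32\epsilon/\kappa$, which holds in the stated range.
\end{proof}

\noindent\textbf{Remark 1.} For this norm, the diameter of $\Z$ and the Lipschitz constants of the losses are bounded by absolute constants. Theorem~1 of \cite{tzt} therefore gives $\DW=O(\sqrt{d/n})$, and (\ref{l2}) attains this order for fixed $\epsilon$ and all $n\ge d$. Substituting the Rademacher complexity for the covering term would give $O(n^{-1/2})$. This is false for $\DW$, and by (\ref{l3}) it is false even for $\DL$.

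\medskip
\noindent\textbf{Remark 2.} The effect also appears in the classification error. Take $p=1$, let $S$ index the unseen points, and classify by the sign of $\ip{w_S}{x-x_0}-(\frac12+\frac\kappa4)\epsilon$. This affine classifier has adversarial margin at least $\kappa\epsilon/4$ on every training point. Its adversarial test error is at least $1-n/q$.

\medskip
The next theorem shows that the dependence on the radius in Theorem~\ref{lower} is correct. It holds for any Lipschitz class and uses only standard concentration arguments.

\begin{theorem}\label{upper}
Let $\F$ consist of $L$-Lipschitz functions from $(\Z,d_\Z)$ to $[0,M]$, and suppose $L\epsilon\le M$. Put $H=\log\big(e(n+1)\mathcal N(\F,\|\cdot\|_\infty,M/n)\big)$, where the cover is taken inside $\F$, and $\mathfrak r=2\mathfrak R_n(\F)+CM/n$. Then, for every $P$,
\begin{align*}
\Dadv&\le\mathfrak r+CL\epsilon\min\{1,\sqrt{H/n}\},\\
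\DW&\le\mathfrak r+C\min\{L\epsilon,\sqrt{ML\epsilon H/n}\},\\
\DL&\le\mathfrak r+CL\epsilon\min\{1,H/n\}.
\end{align*}
\end{theorem}

Appendix~\ref{appA} contains the proof.

\medskip
\noindent\textbf{Remark 3.} For the SVM class and any norm with $\|\cdot\|_2\le2\|\cdot\|$, we may take $M=L=2$ and $H\le Cd\log(2n)$. So (\ref{l1})--(\ref{l3}) are sharp up to a factor $O(\log(2n))$. In particular, the Wasserstein relaxation has a statistical price. For $n\ge d/\epsilon$, the dimension term of $\DW$ exceeds that of $\Dadv$ by a factor of order $\epsilon^{-1/2}$, up to logarithms.

\section{Example Bounds}\label{sec5}
The norm in Theorem~\ref{lower} was built for the purpose. We now consider two standard kinds of adversary, which behave in opposite ways.

\subsection{Permutation-Invariant Adversaries}\label{sec:perm}
Here we allow $k\ge2$ classes. Let $\mathcal W$ be the set of $k\times d$ matrices $W$, with rows $w_1,\dots,w_k$, such that $\|W\|_F\le1$. For a nondecreasing $1$-Lipschitz function $\ell$, consider the losses
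\begin{equation}\label{multi}
f_W(x,y)=\ell\Big(\max_{j\ne y}\ip{w_j-w_y}x\Big),\qquad W\in\mathcal W.
\end{equation}
The SVM class is obtained from $\ell(t)=(1+t)_+$ and the two rows $\pm w/2$. Put $A=\log(ekdn)$.

Let $T_m(v)$ be the sum of the $m$ largest coordinates of $v$, taken with their signs. Given $x_1,\dots,x_n\in\X$, define a pseudometric on $\mathcal W$ by
\[
D(W,W')=\sup\frac{|T_m(w_j-w_y+\mu x_i)-T_m(w'_j-w'_y+\mu x_i)|}{\sqrt m},
\]
where the supremum is over $j,y\in[k]$, $i\in[n]$, $m\in[d]$ and $\mu\in\R$. The parameter $\mu$ will be the Lagrange multiplier of the constraint $x'\in\X$. The first lemma below says that $\mathcal W$ is small in this pseudometric. The second says that $D$ controls every permutation-invariant attack.

\begin{lemma}\label{cover}
For $1/n\le\tau\le1$, we have $\log\mathcal N(\mathcal W,D,\tau)\le CA^4/\tau^2$.
\end{lemma}

\begin{lemma}\label{support}
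Let $\|\cdot\|$ be invariant under permutations of the coordinates, and put
\[
G_t(u,x)=\max\{\ip u{x'}:x'\in\X,\ \|x'-x\|\le t\}.
\]
If $D(W,W')\le\tau$, then for all $i,j,y$ and $t\ge0$,
\[
|G_t(w_j-w_y,x_i)-G_t(w'_j-w'_y,x_i)|\le5\sqrt A\,\tau.
\]
\end{lemma}

\begin{theorem}\label{perm}
For the class (\ref{multi}), every permutation-invariant norm, every $\epsilon>0$ and every $P$,
\[
\max\{\Dadv,\DW,\DL\}\le\frac{C\log^{7/2}(ekdn)}{\sqrt n}.
\]
\end{theorem}

The proofs are in Appendices~\ref{appB} and~\ref{appC}.

\medskip
\noindent\textbf{Remark 4.} By rescaling, weights of norm $\Lambda$ and inputs of norm $r$ multiply the bound by $\Lambda r$. Thus the speculation of \cite{tzt} is correct, up to logarithms, for SVMs under every $l_p$ adversary. Their additional term involving the range of the dual variable and $\operatorname{diam}(\Z)$ is not needed.

\medskip
The dimension cannot be removed from Theorem~\ref{perm} entirely.

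\begin{proposition}\label{logd}
For all large $d$, there are a permutation-invariant norm within a factor $5/4$ of $\|\cdot\|_2$ and a distribution for which the SVM class has $\DL\ge\epsilon/32$ whenever $n\le c\log d$ and $\epsilon\le1/256$.
\end{proposition}

Appendix~\ref{appD} contains the proof.

\subsection{Spectral-Norm Adversaries}
Let the inputs be $m\times m$ matrices, so that $d=m^2$ and $\|\cdot\|_2$ is the Frobenius norm. Give the adversary the norm $\|x\|=\sqrt m\,\|x\|_{\mathrm{op}}$. With this scaling, $\B$ has Euclidean radius exactly $\epsilon$.

\begin{theorem}\label{spec}
Fix $0<\eta<1/2$. For all sufficiently large $m$, there is a distribution such that, for the SVM class, all $n\le d^{1/2-\eta}$ and all $\epsilon\le1$,
\[
\min\{\Dadv,\DW,\DL\}\ge\frac{\epsilon}{(\log d)^{5/\eta}}.
\]
\end{theorem}

The proof is in Appendix~\ref{appE}. The weight matrix carries a codeword on its diagonal. Each input contains a permutation matrix whose cycles are the decoding sets of one message bit. The adversary's slope at that input is a nuclear norm, which reveals the bit.

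\medskip
\noindent\textbf{Remark 5.} The spectral norm is invariant under row and column permutations, which act transitively on the entries. So transitivity cannot replace full permutation invariance in Theorem~\ref{perm}.

\section{Conclusions}\label{sec6}
The bounds of \cite{tzt} apply to adversaries of every shape, and at that level of generality their factor $\sqrt d$ is necessary even for the linear SVM. It can be reduced to a power of a logarithm for permutation-invariant adversaries, but not for the spectral norm.

Our lower bounds concern guarantees that hold uniformly over the class, which is the kind proved in \cite{tzt}. They do not apply to every learning rule. The adversarial hinge loss is convex and Lipschitz in $w$, so regularized minimization still learns at a dimension-free rate \cite{ssss}.

Three quantitative questions remain. For the spectral norm, we locate the necessary sample size only between $d^{1/2-\eta}$ and $d$, up to logarithms. We have not determined $\DL$ when $n$ is much larger than $d/\epsilon$. Finally, we do not know the best power of the logarithm in Theorem~\ref{perm}.

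\appendix
\section{Proof of Theorem~\ref{upper}}\label{appA}
In each gap, the quantity under the supremum is $(P-P_n)f$ plus a remainder. By symmetrization, the first part contributes at most $2\mathfrak R_n(\F)$. The remainder is at most $L\epsilon$, which gives the first entry of each minimum.

For the second entries, fix a minimal $M/n$-net in $\F$. Replacing $f$ by its nearest net element changes $g_{\epsilon,f}\in[0,L\epsilon]$ and $\psi_{\lambda,f}\in[0,M]$ by at most $2M/n$. The bound on $\Dadv$ now follows from Hoeffding's maximal inequality.

For $\DL$, note that $\epsilon\lambda^+_{f,P_n}\ge\max_ig_{\epsilon,f}(Z_i)$. If $0\le g\le L\epsilon$ and $0\le uL\epsilon\le Pg$, then $P(g>Pg-uL\epsilon)\ge u$. Hence, for all $u\ge0$,
\[
\Pr\big[Pg-\max_ig(Z_i)\ge uL\epsilon\big]\le e^{-nu}.
\]
Take a union bound over the net and integrate in $u$.

For $\DW$, the empirical dual problem has a minimizer in $[0,L]$ and value at most $L\epsilon$, because $\psi_{L,f}=0$. Round this minimizer up to a multiple $\lambda$ of $L/n$. Since $\psi_{\lambda,f}$ is nonincreasing in $\lambda$, we have $P_n\psi_{\lambda,f}\le L\epsilon$, and the remainder is at most $L\epsilon/n+(P-P_n)\psi_{\lambda,f}$.

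Put $h=2M(H+u)/n$. By the Chernoff bound for lower tails, with probability at least $1-e^{-u}$, every $\psi$ indexed by the net and the grid satisfies $(P-P_n)\psi\le\sqrt{hP\psi}$. This implies $(P-P_n)\psi\le\sqrt{hP_n\psi}+h$. Using $P_n\psi\le L\epsilon+2M/n$ and integrating in $u$, we bound the expected supremum of the remainder by $C(\sqrt{ML\epsilon H/n}+MH/n)$. If $MH/n\le L\epsilon$, the first term dominates. Otherwise the minimum in the theorem equals $L\epsilon$. \qed

\section{Proof of Lemma~\ref{cover}}\label{appB}
We describe $W$ by a short random sketch from which all the quantities in $D$ can be estimated.

\emph{The sketch.} Let $[a]_l$ denote $a$ rounded toward zero to a multiple of $2^{-l}$, and apply this entrywise to vectors and matrices. Then
\[
[[a]_l]_{l-1}=[a]_{l-1},\qquad|a-[a]_l|\le2^{-l},\qquad|[a]_l-[a]_{l-1}|\le2^{-l}.
\]
Let $J_m$ be the least integer with $2^{J_m}\ge16\sqrt m/\tau$, and put $J=J_d\le CA$. Set $\Gamma=C_0JA/\tau^2$ for a large constant $C_0$. For $0\le l\le J$, form $I_l\subseteq[d]$ by including each coordinate with probability $p_l=\min\{1,\Gamma4^{-l}\}$, all choices being independent. In particular $I_0=[d]$.

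The sketch of $W$ lists, for each $l$, the nonzero entries of $[W]_l$ in the columns $I_l$. Since $[W]_l$ has at most $4^l$ nonzero entries, the expected length of the list is at most $(J+1)\Gamma$.

\emph{The estimator.} Fix $i,j,y,m$, and write $x=x_i$, $u=w_j-w_y$ and $v=u+\mu x$. For a coordinate $r$, put
\[
a^l_r=[w_{j,r}]_l-[w_{y,r}]_l-2\cdot2^{-l},\qquad h^l_r=(a^l_r+\mu x_r-\theta)_+.
\]
The rounding inequalities give $0\le u_r-a^l_r\le4\cdot2^{-l}$ and $0\le a^l_r-a^{l-1}_r\le4\cdot2^{-l}$. Define
\[
\hat h_r=h^0_r+\sum_{l=1}^{J_m}\frac{\mathbf 1_{r\in I_l}}{p_l}(h^l_r-h^{l-1}_r)\ge0,\qquad\hat T(\mu)=\inf_{\theta\in\R}\Big\{m\theta+\sum_{r=1}^d\hat h_r\Big\}.
\]
Given the sets $I_l$, the function $\hat T$ depends on $W$ only through its sketch.

\emph{Concentration.} The coordinates of $v$ are affine in $\mu$. So there is a family $\mathcal U$ of at most $d^2$ sets of size $m$ that contains, for every $\mu$, a set of $m$ largest coordinates of $v$. For $U\in\mathcal U$, let
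\[
\xi_U(\mu,\theta)=\sum_{r\in U}(\hat h_r-h_r^{J_m})=\sum_{r\in U}\sum_{l=1}^{J_m}\Big(\frac{\mathbf 1_{r\in I_l}}{p_l}-1\Big)(h^l_r-h^{l-1}_r).
\]
The summands are independent and centered, and they vanish when $p_l=1$. Each has variance at most $16/\Gamma$ and absolute value at most $4\cdot2^{J_m}/\Gamma\le128\sqrt m/(\tau\Gamma)$. For fixed $(\mu,\theta)$, Bernstein's inequality shows that
\begin{equation}\label{good}
|\xi_U(\mu,\theta)|\le\tau\sqrt m/4
\end{equation}
fails with probability at most $2\exp(-c\tau^2\Gamma/J)=2e^{-cC_0A}$.

The function $\xi_U$ is bounded, and it is affine on each closed cell of the arrangement formed by the lines $\theta=a^l_r+\mu x_r$ and the line $\mu=0$. Every cell has a vertex. Hence $|\xi_U|$ attains its supremum at one of at most $(d(J+1)+1)^2$ vertices, and these do not depend on the sets $I_l$. There are at most $e^{CA}$ choices of $i,j,y,m,U$ and a vertex. For large $C_0$, (\ref{good}) therefore holds for all $i,j,y,m,U,\mu,\theta$ with probability at least $3/4$.

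Call the sets $(I_l)$ \emph{good} for $W$ if this event holds and the sketch has length at most $4(J+1)\Gamma$. By Markov's inequality, for each fixed $W$ they are good with probability at least $1/2$.

\emph{Accuracy.} Suppose the sets are good, and let $U\in\mathcal U$ index $m$ largest coordinates of $v$. Since every $\hat h_r$ is nonnegative, for all $\theta$ we have
\[
m\theta+\sum_r\hat h_r\ge m\theta+\sum_{r\in U}h_r^{J_m}-\frac{\tau\sqrt m}4\ge T_m(v)-4m2^{-J_m}-\frac{\tau\sqrt m}4\ge T_m(v)-\frac{\tau\sqrt m}2.
\]
Now take $\theta=\min_{r\in U}v_r$. For $r\notin U$, all $h^l_r$ vanish. For $r\in U$, we have $h_r^{J_m}\le v_r-\theta$. Thus $\hat T(\mu)\le T_m(v)+\tau\sqrt m/4$, and so $|\hat T(\mu)-T_m(v)|\le\tau\sqrt m/2$. It follows that if the same sets are good for $W$ and $W'$ and the two sketches agree, then $D(W,W')\le\tau$.

\emph{Counting.} Let $\mathcal V\subseteq\mathcal W$ be finite, with pairwise distances greater than $\tau$. Some realization of $(I_l)$ is good for at least half of $\mathcal V$, and those matrices have distinct sketches. An entry of a sketch consists of a level, a position and a value, so it has at most $(J+1)kd\,2^{J+1}\le e^{CA}$ possibilities. Therefore
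\[
\log|\mathcal V|\le CAJ\Gamma\le CA^4/\tau^2.
\]
A maximal such $\mathcal V$ is a $\tau$-net. \qed

\section{Proofs of Lemma~\ref{support} and Theorem~\ref{perm}}\label{appC}
\begin{proof}[Proof of Lemma~\ref{support}]
For $b\in\R^d$, let $\mathcal P(b)$ be the convex hull of the coordinate permutations of $b$, and let $h_b$ be its support function. Let $\alpha$ and $\alpha'$ be the decreasing rearrangements of the positive and negative parts of $b$, with $\alpha_{d+1}=\alpha'_{d+1}=0$. The rearrangement inequality and summation by parts give
\[
h_b(v)=\sum_{m=1}^d(\alpha_m-\alpha_{m+1})T_m(v)+\sum_{m=1}^d(\alpha'_m-\alpha'_{m+1})T_m(-v).
\]
By Cauchy--Schwarz,
\[
\sum_m(\alpha_m-\alpha_{m+1})\sqrt m=\sum_m\alpha_m(\sqrt m-\sqrt{m-1})\le\sqrt A\,\|\alpha\|_2,
\]
and likewise for $\alpha'$. Write $x=x_i$, $u=w_j-w_y$, $u'=w'_j-w'_y$ and $\tau'=\sqrt{2A}\,\tau$. The family of vectors in the definition of $D$ is closed under negation. Hence
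\begin{equation}\label{hb}
|h_b(u+\mu x)-h_b(u'+\mu x)|\le\tau'\|b\|_2\qquad\text{for all }b\in\R^d,\ \mu\in\R.
\end{equation}
The only maximizer of $\ip x\cdot$ on $\mathcal P(x)$ is $x$. So $h_x(u+\mu x)-\mu\|x\|_2^2\to\ip ux$ as $\mu\to\infty$, and similarly for $u'$. Thus (\ref{hb}) gives $|\ip{u-u'}x|\le\tau'$.

Let $x+b$ attain $G_t(u,x)$, so that $\|b\|_2\le2$. Every $b'\in\mathcal P(b)$ has $\|b'\|\le t$ and $\|b'\|_2\le\|b\|_2$. If also $\ip x{b'}\le\ip xb$, then $\|x+b'\|_2\le\|x+b\|_2\le1$, so $x+b'$ is feasible. By linear programming duality and (\ref{hb}), the maximum of $\ip{u'}{b'}$ over these $b'$ equals
\[
\inf_{\mu\ge0}\{h_b(u'-\mu x)+\mu\ip xb\}\ge\inf_{\mu\ge0}\{h_b(u-\mu x)+\mu\ip xb\}-2\tau'\ge\ip ub-2\tau'.
\]
Therefore $G_t(u',x)\ge G_t(u,x)-3\tau'$. Exchanging $u$ and $u'$ completes the proof, since $3\sqrt2\le5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{perm}]
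The adversarial loss at radius $t$ is
\[
F_{t,W}(x,y)=\ell\Big(\max_{j\ne y}G_t(w_j-w_y,x)\Big).
\]
The function $\varphi_{\lambda,W}=f_W+\psi_{\lambda,f_W}$ satisfies
\[
\varphi_{\lambda,W}(x,y)=\sup_{t\ge0,\ y'\in[k]}\{F_{t,W}(x,y')-\lambda t-\lambda\mathbf 1_{y'\ne y}\}.
\]
All these functions take values in $\ell(0)+[-\sqrt2,\sqrt2]$. By Proposition~\ref{dual} and symmetrization, $\Dadv$ and $\DW$ are at most twice the Rademacher complexities of $\{F_{\epsilon,W}\}_W$ and $\{\varphi_{\lambda,W}\}_{\lambda,W}$, respectively.

Fix the sample, and take the net of Lemma~\ref{cover} with $x_i=X_i$. By Lemma~\ref{support}, replacing $W$ by its nearest net element changes $F_{\epsilon,W}(Z_i)$ and every $\varphi_{\lambda,W}(Z_i)$ by at most $5\sqrt A\,\tau$. For fixed $W$, the integer vector $(\lfloor\varphi_{\lambda,W}(Z_i)/\tau\rfloor)_{i\le n}$ is coordinatewise monotone in $\lambda$, so it takes at most $5n/\tau$ values. On the sample, both classes therefore have $l_\infty$ covering numbers satisfying $\log\mathcal N(u)\le CA^5/u^2$ for $u_0\le u\le3$, where $u_0=6\sqrt A/n$.

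If $u_0>3$, the theorem is trivial. Otherwise, Dudley's inequality in the form of \cite{sst} bounds each empirical Rademacher complexity by
\[
4u_0+\frac{12}{\sqrt n}\int_{u_0}^3\sqrt{\log\mathcal N(u)}\,du\le\frac{CA^{7/2}}{\sqrt n}.
\]
The bound on $\DL$ follows from (\ref{order}).
\end{proof}

\section{Proof of Proposition~\ref{logd}}\label{appD}
Take the vectors from the proof of Lemma~\ref{constr} in $\R^{13q+2}$, with $\beta=1/2$. Embed this space isometrically in $\R^d$ by a map $E$ that sends the $i$th basis vector to the normalized indicator of a block of $25^{2i}$ coordinates, the blocks being disjoint. This is possible with $q\ge c\log d$. Define a norm whose unit ball is the convex hull of $(5/4)^{-1/2}\X$ and all coordinate permutations of the vectors $\pm Eb_{S,j}$. It is permutation-invariant and within a factor $5/4$ of $\|\cdot\|_2$.

For a permutation matrix $\Pi$, the $(i,l)$ entry of $E^\top\Pi E$ lies in $[0,25^{-|i-l|}]$. The off-diagonal part of this matrix has row and column sums at most $1/12$, and hence operator norm at most $1/12$. Thus, for $b,v\in\R^{13q+2}$,
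\[
|\ip{\Pi Eb}{Ev}|\le\max\Big\{\sum_i(b_iv_i)_+,\ \sum_i(b_iv_i)_-\Big\}+\frac{\|b\|_2\|v\|_2}{12}.
\]
Take $v=c_S-\frac12e_j$ with $j\notin S$, and $b=b_{S',l}$. The maximum equals $1$ if $S'=S$. If $S'\ne S$, the signs of $c_S$ and $c_{S'}$ agree on a fraction of their coordinates between $1/4$ and $3/4$, so the maximum is at most $\frac34+\frac14=1$. The last term is at most $1/8$. Hence $\|Ev\|_*\le9/8$.

Applying Lemma~\ref{slope} to $Ew_S$ and $Ex_j$, we obtain (a)--(c) of Lemma~\ref{constr}, with $9/16$ in place of $1/2$ in (b). Let $P$ be uniform on the points $(Ex_j,-1)$, $j\in[q]$, and let $S$ index the unseen ones. Then
\[
\DL\ge\Big(1-\frac nq\Big)\frac{5\epsilon}8-4\epsilon^2-\frac{9\epsilon}{16}\ge\frac\epsilon{32}
\]
for $n\le q/40$ and $\epsilon\le1/256$. \qed

\section{Proof of Theorem~\ref{spec}}\label{appE}
The dual norm is $\|w\|_*=\|w\|_{\mathrm{nuc}}/\sqrt m$, where $\|\cdot\|_{\mathrm{nuc}}$ is the sum of the singular values.

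\emph{Parameters.} Let $Q$ be the power of two with $(\log m)^{1/\eta}\le Q<2(\log m)^{1/\eta}$, and let $r$ be the largest integer with $Q^{r+5}\le m$. Put $N=Q^r+1$ and $\rho=\sqrt{m/(2N)}$. Choose $\Omega\subseteq\mathbb F_Q$ of size $\lceil(Q-1)/r\rceil$, and put $q=|\Omega|^r$. Since $r\le\log m\le Q^\eta$, we have $q\ge(Q^{1-\eta}/2)^r=m^{1-\eta-o(1)}$. So for large $m$ and $n\le m^{1-2\eta}$,
\begin{equation}\label{param}
16Q^2\le\rho\le Q^3,\qquad n/q\le1/(8Q^2).
\end{equation}

\emph{The code.} Let $\phi:\mathbb F_Q\to\{-1,1\}$ be a nontrivial additive character. For $S\subseteq\Omega^r$, interpolation gives a polynomial $p_S$ in $r$ variables, of degree less than $|\Omega|$ in each, such that $c_S=\phi\circ p_S$ equals $-1$ on $S$ and $1$ on $\Omega^r\setminus S$. Its total degree is at most $Q-2$.

A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. Hence the product of $c_S$ over any line in $\mathbb F_Q^r$ is $1$. Equivalently, its product over a line through $a$, with $a$ removed, is $c_S(a)$.

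Add a point $\infty$ to $\mathbb F_Q^r$ and set $c_S(\infty)=1$. Let $D_S$ be the $N\times N$ diagonal matrix with diagonal $c_S$. Fix a generator $\gamma$ of $\mathbb F_Q^\times$. For $a\in\Omega^r$, let $\Pi_a$ be the matrix of the permutation that exchanges $a$ and $\infty$ and sends every other $v$ to $a+\gamma(v-a)$. Its cycles are $\{a,\infty\}$ and the lines through $a$ with $a$ removed. They have length $2$ or $Q-1$, and on each of them the product of $c_S$ is $c_S(a)$.

\emph{The nuclear norm.} We have $\|D_S-\Pi_a\|_{\mathrm{nuc}}=\|I-D_S\Pi_a\|_{\mathrm{nuc}}$. On a cycle of length $l$, the orthogonal matrix $D_S\Pi_a$ has characteristic polynomial $\zeta^l-c_S(a)$. That cycle therefore contributes
\[
\sum_{\zeta^l=c_S(a)}|1-\zeta|=\begin{cases}2\cot\frac\pi{2l},&a\notin S,\\[2pt]2/\sin\frac\pi{2l},&a\in S.\end{cases}
\]
For $l\ge2$, the first value is at least $l$. The second exceeds it by $2\tan\frac\pi{4l}\ge1/l\ge l/Q^2$. All $\Pi_a$ have the same cycle type. Summing over cycles, we find that $\|D_S-\Pi_a\|_{\mathrm{nuc}}/(2N)$ equals a constant $\sigma_0$ when $a\notin S$ and a constant $\sigma_1$ when $a\in S$, where
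\begin{equation}\label{sig}
\sigma_0\ge\frac12,\qquad\sigma_0+\frac1{2Q^2}\le\sigma_1\le1.
\end{equation}

\emph{The instance.} Let $I$ be the $N\times N$ identity, and define the block diagonal $m\times m$ matrices
\[
w_S=\frac{D_S\oplus I\oplus0}{\sqrt{2N}},\qquad x_a=\frac{\Pi_a\oplus I\oplus0}{\sqrt{2N}}.
\]
Both have Frobenius norm $1$. Also $\|x_a\|=\rho$ and $\|w_S\|_*=1/\rho$. Since $\Pi_a$ has zero diagonal, $\ip{w_S}{x_a}=1/2$. Put $z_a=(x_a,-1)$ and $f_S=f_{w_S}$.

If $a\notin S$, then $\|w_S-x_a\|_*=\sigma_0/\rho$. The second alternative of Lemma~\ref{slope}(i) applies with $\mu=1$ and $s=\sigma_0/\rho$.

If $a\in S$, choose an orthogonal matrix $O$ with $\ip{D_S-\Pi_a}O=2N\sigma_1$. Put
\[
\theta=-\ip{\Pi_a}O/N\in[-1,1],\qquad b=(O\oplus\theta I\oplus0)/\sqrt m.
\]
Then $\|b\|=1$, $\|b\|_2\le1/\rho$ and $\ip b{x_a}=0$. Moreover, $\ip{w_S}b=\ip{w_S-x_a}b=\sigma_1/\rho$. Lemma~\ref{slope}(ii), with $\chi\le1/\rho$, gives
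\[
g_{\epsilon,f_S}(z_a)\ge\epsilon\sigma_1/\rho-2\epsilon^2/\rho^2.
\]

Let $P$ be uniform on $\{z_a:a\in\Omega^r\}$, and let $S$ index the points absent from the sample. Then $|S|\ge q-n$, $Pf_S=P_nf_S$ and $\lambda^+_{f_S,P_n}\le\sigma_0/\rho$. By (\ref{param}) and (\ref{sig}), every sample satisfies
\[
R_P(f_S,\B)-P_nf_S-\epsilon\lambda^+_{f_S,P_n}\ge\frac\epsilon\rho\Big(\sigma_1-\sigma_0-\frac nq-\frac2\rho\Big)\ge\frac\epsilon{4Q^5}.
\]
Finally, $4Q^5\le128(\log m)^{5/\eta}\le(\log d)^{5/\eta}$. This proves the bound for $\DL$, and (\ref{order}) gives the other two. \qed

\end{document}
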